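# Active Hypothesis Testing with Uncertain Principal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active sequential hypothesis testing when the decision maker has only a lower bound on each worker's accuracy and knows the worker's expertise only in distribution. Cecchi and Hegde treated exactly known expertise and left this extension open. In our model the supply of independent workers is unlimited, and each gives at most $m$ conditionally independent binary answers. We fix the instance and let the guaranteed advantage $\Delta$ over a fair coin tend to zero. Under either uncertainty alone, $O(\Delta^{-2}\log(1/\delta))$ answers achieve error $\delta$. Now suppose that both are present, and that some pair of hypotheses is separated only by expertise probabilities strictly between 0 and 1. We show that testing becomes possible exactly at a threshold $m=(B^*+o(1))/\Delta$, where $B^*>0$ solves an extremal problem for entire functions. If $\liminf m\Delta>B^*$ and $m\Delta^2\to0$, the minimax sample size over all adaptive policies is
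$$\Delta^{-2}\exp\Big\{(2+o(1))\,m\,I\Big(\frac{B^*}{m\Delta}\Big)\Big\}\log\frac1\delta,$$
where $I$ is the rate function of a fair $\pm1$ coin. We also obtain the threshold for all other instances, and the sharp exponent when workers leave at random.

## 1 Introduction

We address active sequential hypothesis testing with two gaps in the decision maker's knowledge. In Chernoff's formulation [2], the distribution of every observation is known. Cecchi and Hegde [1] showed that much less is needed. In their model an action $w$ reports whether the true hypothesis lies in a *principal set* $\mathcal J_w$, and is correct with an unknown probability of at least $\alpha_w>1/2$. Their IBAG policy takes at most $K_1\log(1/\delta)+K_0$ samples on average. In their simulations the *slack* between the true accuracy and $\alpha_w$ does little harm. They close by asking what happens if the principal sets are slightly perturbed, so that $j\in\mathcal J_w$ holds only with a probability $p_{j,w}$.

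The question arises whenever actions are people. A crowdsourcing platform or a help desk may know which job types a class of workers usually recognizes, while individuals deviate from that profile. A worker who deviates may still answer very consistently, and a few such workers can outweigh many hesitant ones. The remedy is to question the same worker repeatedly, but workers are not available forever.

Informally, our model is the following. Each action is a class of workers. A newly hired worker has a hidden principal set, drawn according to the probabilities $p_{j,w}$, and a hidden accuracy of at least $\alpha_w$. He answers at most $m$ questions. We ask how large $m$ must be for a guarantee of order $\log(1/\delta)$ to survive, and how small its constant can be.

### 1.1 Related work

Most work on active testing assumes known distributions [2, 3, 4]. Noisy generalized binary search [5] and IBAG [1] tolerate unknown accuracies, but require exact principal sets.

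The closest model is that of Lee and Valiant [6]. They estimate the fraction of positive coins in a population whose biases avoid a gap of width of order $\Delta$. With no limit on the flips per coin, they prove that $\Theta(\Delta^{-2}\log(1/\delta))$ flips are optimal at fixed precision. This corresponds to very large $m$ in our setting.

With $m$ flips from each of $N$ coins, the distribution of biases can be learned to Wasserstein error of order $\max\{1/m,1/\sqrt{m\log N}\}$ over a wide range of parameters [7, 8]. These rates already suggest the scales $1/\Delta$ and $1/(m\Delta^2)$ found below. A related inequality appears in secret sharing [9]. Gaussian analogues are known for two-sided [10] and one-sided [11] contamination, and the rate in [11] is the counterpart of our exponent $1/3$. The preprint [12] treats the estimation of threshold functionals from few answers.

The results in [7–11] leave constants unspecified, and in our problem those constants sit in the exponent of the sample size. To our knowledge, neither the leading constant nor a matching bound for adaptive questioning was known. We use the classical duality between moment matching and polynomial approximation (see [13]). The symmetric case of our extremal problem is the approximation of the sign function studied by Eremenko and Yuditskii [14].

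**Our contribution.** First, we characterize the least $m$ that permits testing. Second, for fixed instances with two-sided uncertainty and $\Delta\to0$, we prove lower and upper bounds whose exponents agree to first order. They hold from any constant factor above the threshold up to $m=o(\Delta^{-2})$. The lower bound rests on a construction that controls the likelihood ratio of *every* answer sequence, so that selecting promising workers cannot help. Third, for one-sided uncertainty we determine the logarithm of the cost up to constant factors, once $m$ exceeds a constant multiple of $\Delta^{-1/2}$. Finally, we find the sharp exponent for two-sided instances when workers leave at a fixed rate.

## 2 Model

There is a finite set $\mathcal J$ of $J\ge2$ hypotheses and a finite set $\mathcal W$ of worker classes. Under hypothesis $j$, each worker of class $w$ has a hidden *bias* $X\in[-1,1]$, drawn independently from a law $\mu_{j,w}$. Given $X=x$, his answers are independent, take values in $\{-1,1\}$ and have mean $x$. A positive bias means that his principal set contains $j$. His accuracy is $(1+|X|)/2$.

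For $d\in(0,1)$ let $A_+=[d,1]$ and $A_-=[-1,-d]$. Let $\mathcal M(p,d)$ be the set of probability measures with mass $p$ on $A_+$ and $1-p$ on $A_-$.

**Assumption 1.** *The numbers $p_{j,w}\in[0,1]$ and $\Delta_w=2\alpha_w-1\in(0,1)$ are known. The laws $\mu_{j,w}\in\mathcal M(p_{j,w},\Delta_w)$ are otherwise arbitrary and unknown.*

**Assumption 2.** *For all $j\ne j'$, the set $\mathcal W_{j,j'}=\{w:p_{j,w}\ne p_{j',w}\}$ is nonempty.*

The model of [1] is the case where all $p_{j,w}\in\{0,1\}$ and all $\mu_{j,w}$ are point masses.

At each step a policy, possibly randomized, questions either a new worker from a class of its choice or any earlier worker who has given fewer than $m$ answers. After $T$ questions it outputs $\hat j$. It is *$\delta$-correct* if, for every hypothesis and all admissible laws, it stops almost surely and errs with probability at most $\delta$. Throughout, $0<\delta\le1/4$. We study
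$$K=\frac1{\log(1/\delta)}\ \inf_{\delta\text{-correct policies}}\ \sup_{j,\mu}\ \mathbb E[T],$$
with $K=\infty$ if no such policy exists.

A pair $j\ne j'$ is of one of three kinds:

- *certain*, if $\{p_{j,w},p_{j',w}\}=\{0,1\}$ for some $w$;
- *two-sided*, if $p_{j,w},p_{j',w}\in(0,1)$ for every $w\in\mathcal W_{j,j'}$;
- *one-sided*, otherwise.

An instance is two-sided if it has a two-sided pair, certain if all its pairs are certain, and one-sided otherwise.

In asymptotic statements $\Delta_w=\kappa_w\Delta$, where $\Delta\to0$ while $\mathcal J$, $\mathcal W$, the $p_{j,w}$ and the $\kappa_w>0$ stay fixed. The limit $m$ may vary with $\Delta$. Positive constants $c,C$ never depend on $\Delta$, $m$ or $\delta$, and all estimates are uniform in $\delta$. We write
$$I(\theta)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta)=\sup_{g\ge0}\{\theta g-\log\cosh g\},\qquad 0\le\theta\le1 .$$
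For $\theta<1$ the supremum is attained at $g=\operatorname{artanh}\theta$. Also $\theta^2/2\le I(\theta)\le\theta^2$.

## 3 Identifiability from repeated answers

A worker with bias law $\mu$ produces the sequence $y\in\{-1,1\}^n$ with probability
$$P_\mu(y)=\int\ell_y\,d\mu,\qquad \ell_y(x)=\prod_{t=1}^n\frac{1+y_tx}2 .$$
His answers therefore depend on $\mu$ only through its first $m$ moments.

Fix $p>p'$. For a real function $F$, let $a_\pm$ and $b_\pm$ be its infimum and supremum on $A_\pm$. Its *margin* is
$$\gamma(F)=\inf_{\mathcal M(p,d)}\int F\,d\mu-\sup_{\mathcal M(p',d)}\int F\,d\mu'=(p-p')(a_+-b_-)-p'(b_+-a_+)-(1-p)(b_--a_-).\tag{1}$$
Let $D(p,p',d)$ be the least degree of a polynomial with positive margin. It is finite by the Weierstrass theorem.

**Lemma 1.** *There exist $\mu\in\mathcal M(p,d)$ and $\mu'\in\mathcal M(p',d)$ with equal moments up to order $n$ if and only if $n<D(p,p',d)$.*

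Indeed, the two sets of moment vectors are compact and convex. They are disjoint exactly when a linear functional, that is, a polynomial, separates them strictly.

Let $\mathcal E_\beta$ be the set of entire functions $f$, real on $\mathbb R$, for which $|f(z)|e^{-\beta|\operatorname{Im}z|}$ is bounded. Define $\gamma_\infty(f)$ by the right side of (1), with $[1,\infty)$ and $(-\infty,-1]$ in place of $A_+$ and $A_-$. Put
$$B(p,p')=\inf\{\beta>0:\ \gamma_\infty(f)>0\text{ for some }f\in\mathcal E_\beta\}.$$
We extend $D$ and $B$ symmetrically to $p<p'$.

**Lemma 2.** *(a) For $0<p\le1$,*
$$D(p,0,d)=D(1,1-p,d)=1+\left\lfloor\frac{\operatorname{arcosh}(2/p-1)}{\operatorname{arcosh}\frac{1+3d}{1-d}}\right\rfloor .$$
*(b) For $0<p'<p<1$, the number $B=B(p,p')$ lies in $(0,\infty)$, and $d\,D(p,p',d)\to B$ as $d\to0$. More precisely:*

*(i) If $\beta>B$, there is $c>0$ such that, for all small $d$, some polynomial of degree at most $\beta/d$ is bounded by 1 on $[-1,1]$ and has margin at least $c$.*

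*(ii) If $0<\beta<B$, there is $\xi\in(0,\min\{p',1-p\})$ such that $D(p+\xi,p'-\xi,d)>\beta/d$ for all small $d$.*

Lemmas 2–4 are proved in Appendix B, and the theorems in Appendix A. For a two-sided instance define
$$B^*=\max_{\text{two-sided pairs }j,j'}\ \min_{w\in\mathcal W_{j,j'}}\frac{B(p_{j,w},p_{j',w})}{\kappa_w}.$$

**Theorem 1.** *Let $m^*=\max_{j\ne j'}\min_{w\in\mathcal W_{j,j'}}D(p_{j,w},p_{j',w},\Delta_w)$. If $m<m^*$, no $\delta$-correct policy exists. If $m\ge m^*$, then $K$ is bounded uniformly in $\delta$. For certain instances $m^*=1$. As $\Delta\to0$, one-sided instances have $m^*=\Theta(\Delta^{-1/2})$, and two-sided instances have $m^*=(B^*+o(1))/\Delta$.*

### 3.1 A lower bound for all adaptive policies

Passing the threshold makes testing possible, but the cost remains very large. The main range of interest is
$$\liminf m\Delta>B^*,\qquad m\Delta^2\to0.\tag{2}$$

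**Theorem 2.** *For small $\Delta$, every instance has $K\ge c\Delta^{-2}$. Moreover:*

*(a) For a two-sided instance, under (2),*
$$\log(\Delta^2K)\ge(2-o(1))\,m\,I\Big(\frac{B^*}{m\Delta}\Big).$$

*(b) For a one-sided instance, small $\Delta$ and $m\ge\Delta^{-1/2}$,*
$$\log K\ge c\big(\log(1/\Delta)+(m\Delta^2)^{-1/3}\big).$$

We outline (a). Lemma 2 gives two populations whose moments agree up to order almost $B^*/\Delta$, with a little mass to spare. Their answers are close in total variation, but rare sequences could still be very informative, and an adaptive policy could pursue them. We spend the spare mass on a common background population that masks all such sequences. The next lemma supplies it.

**Lemma 3.** *Let $\mu_1,\mu_0$ be probability measures on $[-1,1]$ whose moments of all orders at most $k$ agree, where $k>0$ is real. For every $g>0$ and $d\in(0,1)$ there is a probability measure $\rho_g$ on $A_+\cup A_-$ such that, for all $n$ and all $y\in\{-1,1\}^n$,*
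$$|P_{\mu_1}(y)-P_{\mu_0}(y)|\le12\,e^{-kg}\Big(\frac{\cosh g}{\sqrt{1-d^2}}\Big)^nP_{\rho_g}(y).$$

## 4 Polynomial scores: the testing policy

### 4.1 A score-based tournament

Suppose that for each pair of hypotheses we have a class $w$, an integer $n\le m$ and a *score* $\varphi:\{-1,1\}^n\to[-1,1]$. Suppose that its mean $F(x)=\sum_y\varphi(y)\ell_y(x)$ has margin $\gamma>0$ for that pair.

A match between the two hypotheses hires $\lceil8\gamma^{-2}\log(J/\delta)\rceil$ new workers of class $w$ and asks each of them $n$ questions. It compares their average score with the midpoint of the infimum and the supremum in (1). The policy runs a knockout tournament of $J-1$ matches.

By Hoeffding's inequality, the true hypothesis loses any given match with probability at most $\delta/J$. The policy is therefore $\delta$-correct, and
$$K\le C\max_{\text{pairs}}\ n/\gamma^2.\tag{3}$$
It remains to realize a separating polynomial by a score of small range.

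**Lemma 4.** *Let $F$ be a real polynomial of degree at most $k$ with $|F|\le1$ on $[-1,1]$. Let $\tau\in(0,1)$, and let $n$ be an integer with $n'=(1-\tau)n>k$. Then $F=\sum_y\varphi(y)\ell_y$ for a real function $\varphi$ on $\{-1,1\}^n$ satisfying*
$$|\varphi|\le\sqrt{\pi/\tau}\ e^{n'I(k/n')}.$$

### 4.2 A matching upper bound

**Theorem 3.** *With suitable scores, the tournament gives the following bounds for small $\Delta$.*

*(a) For a two-sided instance, under (2), it matches Theorem 2, so that*
$$\log(\Delta^2K)=(2+o(1))\,m\,I\Big(\frac{B^*}{m\Delta}\Big).$$
*If instead $\liminf m\Delta^2>0$, then $K=\Theta(\Delta^{-2})$.*

*(b) For a one-sided instance and $m\ge C\Delta^{-1/2}$, we have $K\le\Delta^{-2}\exp\{C+C(m\Delta^2)^{-1/3}\}$.*

*(c) For a certain instance and every $m\ge1$, we have $K=\Theta(\Delta^{-2})$.*

In (a), the exponent is close to $m\log4$ when $m\Delta$ is close to $B^*$. For $\Delta^{-1}\ll m\ll\Delta^{-2}$ it equals $(1+o(1))(B^*)^2/(m\Delta^2)$. Since $K$ is nonincreasing in $m$, a two-sided instance has $K=O(\Delta^{-2})$ if and only if $m=\Omega(\Delta^{-2})$.

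The slack is essential to this effect. If $|X|=\Delta_w$ were known, one answer would have mean $(2p_{j,w}-1)\Delta_w$. The tournament would then give $K=O(\Delta^{-2})$ with $m=1$.

## 5 Two scenarios

### 5.1 Slightly perturbed principal sets

Start from an instance of [1] with all $\Delta_w=\Delta$, and let each worker's membership of each job type be wrong with probability $\epsilon\in(0,1/3]$. Then $p_{j,w}\in\{\epsilon,1-\epsilon\}$, and the instance is two-sided however small $\epsilon$ is.

Here the margin is concave and invariant under $F(x)\mapsto-F(-x)$, so odd functions suffice. For these it equals $2[(1-\epsilon)a_+-\epsilon b_+]$. One answer per worker is thus enough exactly when
$$\epsilon<\frac{\Delta}{1+\Delta}.$$
At quality $0.55$, a value used in the simulations of [1], a perturbation of $\epsilon=1/11$ defeats every policy that sends each question to a new worker. This includes IBAG run on worker classes, with any modification of its update, selection or stopping rule.

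The constant satisfies
$$\frac{\epsilon}{1-\epsilon}\le B^*\le\frac{2\epsilon}{1-\epsilon}.$$
For the left inequality, let $f\in\mathcal E_\beta$ be odd with positive margin and $\beta<1$. Bernstein's inequality gives $|f|\le\beta\|f\|_\infty$ on $[-1,1]$. Hence $\|f\|_\infty=b_+$ and $a_+\le\beta b_+$. For the right inequality, take $f(x)=\operatorname{Si}(\beta x)$, where $\operatorname{Si}$ is the sine integral and $\beta=2\epsilon/(1-\epsilon)\le1$. Then $a_+=\operatorname{Si}(\beta)>0.94\beta$ and $b_+=\operatorname{Si}(\pi)<1.86$.

### 5.2 Workers who leave

Now remove the limit $m$. Instead, after each answer the worker leaves for good with probability $\lambda$, independently of everything else. Testing is then always possible, but its cost is exponential in $1/\Delta$.

**Theorem 4.** *For a two-sided instance and fixed $\lambda\in(0,1)$, as $\Delta\to0$,*
$$\log K=(1+o(1))\,\frac{B^*}{\Delta}\,\log\frac{1+\sqrt\lambda}{1-\sqrt\lambda}.$$

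## 6 Discussion and conclusion

The tolerance to unknown accuracies observed in [1] depends on exact principal sets. Under any fixed two-sided perturbation, reliable testing needs order $1/\Delta$ answers from individual workers. Keeping the unperturbed order of cost needs order $1/\Delta^2$. Theorems 2 and 3 give the exponent in between.

Some questions remain. We do not determine the cost in the window $m\Delta\to B^*$, or the constant in the one-sided exponent. The number $B(p,p')$ is characterized variationally rather than in closed form. We have also kept $J$ fixed, and the dependence of the tournament on $J$ has not been optimized.

## References

[1] F. Cecchi and N. Hegde. Adaptive active hypothesis testing under limited information. *NIPS*, 2017.

[2] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30, 1959.

[3] M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Ann. Statist.*, 41, 2013.

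[4] K. Gan, S. Jia and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.

[5] R. Nowak. Noisy generalized binary search. *NIPS*, 2009.

[6] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[7] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NIPS*, 2017.

[8] R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[9] A. Bogdanov, N. Mande, J. Thaler and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. *RANDOM*, 2019.

[10] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory*, 2025.

[11] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.*, 49, 2021.

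[12] Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663.

[13] Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. *Found. Trends Commun. Inf. Theory*, 17, 2020.

[14] A. Eremenko and P. Yuditskii. Uniform approximation of sgn(x) by polynomials and entire functions. *J. Anal. Math.*, 101, 2007.

[15] N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

## A Extended proofs

### A.1 Change of measure

Fix $j\ne j'$ and admissible laws. Write $P_w=P_{\mu_{j,w}}$ and $P'_w=P_{\mu_{j',w}}$. For a $\delta$-correct policy, let $\mathrm{KL}_t$ be the divergence of the transcript up to time $T\wedge t$ under $j$ from that under $j'$. Data processing applied to the event $\{T\le t,\ \hat j=j\}$ gives
$$\liminf_{t\to\infty}\mathrm{KL}_t\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta.\tag{4}$$

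**Proposition 1.** *Suppose that for every class $w$, every permitted length $n\ge1$ and every $y\in\{-1,1\}^n$,*
$$|P_w(y)-P'_w(y)|\le\eta_n\min\{P_w(y),P'_w(y)\}.$$
*If the $i$-th hired worker gives $n_i$ answers in total, then*
$$\frac13\log\frac1\delta\le\mathbb E_j\sum_i\max_{n\le n_i}\eta_n^2.\tag{5}$$
*This also holds in the model of Section 5.2. With a limit $m$, it implies $1/K\le3\max_{n\le m}\eta_n^2/n$.*

*Proof.* Let $L_i$ be the ratio $P'_w/P_w$ evaluated at the answers of worker $i$ so far, with $L_i=1$ before he is hired. Workers are independent, and neither the policy's choices nor departures contribute to the likelihood ratio. That ratio is therefore $\prod_iL_i$.

The laws $P_w$ and $P'_w$ have the same null sets, so each $L_i$ is a martingale under $j$. It has mean 1 at time $T\wedge t$. After $n$ answers,
$$-\log L_i\le\frac1{L_i}-1=(1-L_i)+\frac{(L_i-1)^2}{L_i}\le(1-L_i)+\eta_n^2,$$
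where $\eta_0=0$. Summing over $i\le t$, taking expectations and using (4) proves (5). The last claim follows from $\sum_in_i=T$. ∎

### A.2 Proof of Theorem 1

If $m<m^*$, Lemma 1 gives a pair $j,j'$ and laws whose first $m$ moments agree in every class. Outside $\mathcal W_{j,j'}$ we take identical laws, here and in all later constructions. The transcripts under $j$ and $j'$ then have the same distribution, which contradicts (4).

If $m\ge m^*$, every pair has a polynomial of degree at most $m$ with positive margin. Replace each monomial $x^l$ by $y_1\cdots y_l$ and rescale. This gives a score, and (3) applies.

The asymptotics follow from Lemma 2 and $\operatorname{arcosh}\frac{1+3d}{1-d}\sim\sqrt{8d}$. ∎

### A.3 Proof of Theorem 2

Take all biases in class $w$ equal to $\pm\Delta_w$. Under either hypothesis, each answer has conditional mean in $[-\Delta_w,\Delta_w]$. It therefore contributes at most $4\Delta_w^2/(1-\Delta_w^2)$ to $\mathrm{KL}_t$. By (4), $K\ge c\Delta^{-2}$.

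**Part (a).** Let $j,j'$ attain $B^*$. Fix $0<\beta<B^*$ and put $k=\beta/\Delta$.

*The populations.* Consider a class $w\in\mathcal W_{j,j'}$, with probabilities $p>p'$ and $d=\Delta_w$. Since $\beta\kappa_w<B(p,p')$, Lemmas 1 and 2 provide $\mu_1\in\mathcal M(p+\xi,d)$ and $\mu_0\in\mathcal M(p'-\xi,d)$ whose moments of orders at most $k$ agree. Here $\xi>0$ does not depend on $\Delta$.

Let $t=(p-p')/(p-p'+2\xi)$. The numbers
$$p'-t(p'-\xi)\qquad\text{and}\qquad1-p-t(1-p-\xi)$$
are both at least $\xi$, and their sum is $1-t$. Given any probability measure $\rho$ on $A_+\cup A_-$, we can thus choose a measure $\bar\mu\ge\xi\rho$ on $A_+\cup A_-$ with these masses on $A_+$ and $A_-$ respectively. Then
$$\mu=\bar\mu+t\mu_1\in\mathcal M(p,d),\qquad\mu'=\bar\mu+t\mu_0\in\mathcal M(p',d),$$
and
$$|P_\mu-P_{\mu'}|\le|P_{\mu_1}-P_{\mu_0}|,\qquad\min\{P_\mu,P_{\mu'}\}\ge\xi P_\rho.\tag{6}$$

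*The background.* Put $g=\operatorname{artanh}(k/m)$ and $g_i=2^{i/2}g$. With the measures of Lemma 3, take
$$\rho=\sum_{i\ge0}2^{-i-1}\rho_{g_i}.$$
By (2), for small $\Delta$ we have $kg\ge k^2/m\ge1$ and $(1-d^2)^{-m/2}\le2$.

Given $1\le n\le m$, choose $i$ with $m2^{-i-1}<n\le m2^{-i}$. For $a\ge1$ we have $\tanh(as)\le a\tanh s$ for $s\geq 0$, and hence $\log\cosh(ag)\le a^2\log\cosh g$. It follows that
$$kg_i-n\log\cosh g_i\ge2^{i/2}kg-m\log\cosh g\ge mI(k/m)+2^{i/2}-1 .$$
By Lemma 3 and (6), Proposition 1 applies with
$$\eta_n=C\,2^i\exp\{-2^{i/2}-mI(k/m)\}.$$
Since $8^i\exp(-2^{1+i/2})$ is bounded, $\eta_n^2/n\le Cm^{-1}e^{-2mI(k/m)}$ for every $n\le m$. Therefore
$$\Delta^2K\ge c\,m\Delta^2\exp\Big\{2mI\Big(\frac\beta{m\Delta}\Big)\Big\}.$$

The exponent is at least $\beta^2/(m\Delta^2)$, so $\log(c\,m\Delta^2)$ is negligible beside it. Also $I(\theta)/\theta^2$ extends to a positive continuous function on $[0,1]$. Hence
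$$I(a\theta)/I(\theta)\to1\text{ as }a\to1,\text{ uniformly for }0<\theta\le\theta_0<1.\tag{7}$$
Letting $\beta\uparrow B^*$ proves (a).

**Part (b).** Fix a one-sided pair. Let $r=\lfloor c_1(m\Delta^2)^{-1/3}\rfloor$, where $c_1\le1$ is a small constant. Since $m\ge\Delta^{-1/2}$, we have $r\le m$. If $r=0$, the bound $K\ge c\Delta^{-2}$ suffices. So assume $r\ge1$, which implies $m\le\Delta^{-2}$.

Consider a class with probabilities $p>p'$ and $d=\Delta_w$. As $(p,p')\ne(1,0)$, after reversing the signs of its answers if necessary we may assume $p<1$. By Lemma 2(a), $D(p,0,d/\Lambda)\ge r$ for $\Lambda=C_1r^2d$ and a large constant $C_1$. Choose $c_1$ so small that $em\Lambda^2/r\le1/2$ in every class. Then $\Lambda\le1/2$.

Apply Lemma 1 and scale the biases by $\Lambda$. This gives $\mu\in\mathcal M(p,d)$ and $\mu_0\in\mathcal M(0,d)$, supported in $[-\Lambda,\Lambda]$, with equal moments of orders below $r$. Put $\mu'=(p'/p)\mu+(1-p'/p)\mu_0\in\mathcal M(p',d)$. Cauchy–Schwarz and Parseval's identity on $\{-1,1\}^m$ give
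$$\|P_\mu-P_{\mu'}\|_1^2\le\sum_{l\ge r}\binom ml(2\Lambda^l)^2\le4\sum_{l\ge r}\Big(\frac{em\Lambda^2}l\Big)^l\le8\cdot2^{-r}.$$
Moreover $|\log(P_\mu/P_{\mu'})|\le m\log3$. The sum of the two directed divergences equals $\sum_y(P_\mu-P_{\mu'})\log(P_\mu/P_{\mu'})$, so each is at most $Cm2^{-r/2}$.

Revealing all $m$ answers of a worker when he is hired can only increase the divergence of the transcript. At most $T$ workers are hired, so the chain rule and (4) give $K\ge c\,2^{r/2}\Delta^2$. Multiplying by the square of $K\ge c\Delta^{-2}$ yields $K^3\ge c\,2^{r/2}\Delta^{-2}$, which proves (b). ∎

### A.4 Proof of Theorem 3

We bound $n/\gamma^2$ in (3) for each kind of pair.

*Certain pairs.* The score $\varphi(y)=y_1$ has margin $2\Delta_w$. With Theorem 2, this proves (c).

*One-sided pairs.* After reversing signs if necessary, some class has $p'=0<p<1$. Put
$$d=\Delta_w,\qquad\bar m=\min\{m,d^{-2}\},\qquad r=\big\lceil(5/p)(\bar md^2)^{-1/3}\big\rceil .$$
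For small $\Delta$ and $m\ge C\Delta^{-1/2}$ we have $\bar m\ge4r$. Let $h$ be the largest odd integer not exceeding $\bar m/(4r)$, so that $h\ge\bar m/(12r)$. Collect $4r$ blocks of $h$ answers from a worker, and take the majority in each block.

The mean $\psi(x)$ of a majority is odd and increasing, with
$$\psi'(x)=h\,2^{1-h}\binom{h-1}{(h-1)/2}(1-x^2)^{(h-1)/2}.$$
As $hd^2\le1$, this is at least $\sqrt{h/8}$ on $[0,d]$. Hence $\psi(d)\ge d':=d\sqrt h/3$. Note that $d'\le1/3$ and
$$r^2d'\ge(r^3\bar md^2/108)^{1/2}\ge1/p.$$

Let $F(x)=\mathrm{Ch}_r\big(\frac{2x+1+d'}{1-d'}\big)$, where $\mathrm{Ch}_r$ is the Chebyshev polynomial of degree $r$. Then $|F|\le1$ on $[-1,-d']$, while $F\ge1+4r^2d'$ on $[d',1]$. So $F\circ\psi$ has margin at least $4pr^2d'-2\ge1$.

Also $|F|\le10^r$ on $[-1,1]$. Lemma 4, applied to the $4r$ majorities with $\tau=1/2$, realizes $F\circ\psi$ by a function bounded by $e^{4r}$. After rescaling, $n/\gamma^2\le d^{-2}e^{8r}$. This proves (b).

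*Two-sided pairs.* Assume (2). Choose $\beta>B^*$ and $\tau>0$ such that $\beta/\Delta<m':=(1-\tau)m$ for small $\Delta$. Each two-sided pair has a class with $B(p,p')<\beta\kappa_w$. Lemma 2(b)(i) gives a polynomial of degree at most $\beta/\Delta$, bounded by 1, with margin at least $c$. Lemma 4 with $n=m$ then gives
$$n/\gamma^2\le Cm\exp\Big\{2m'I\Big(\frac\beta{m'\Delta}\Big)\Big\}.\tag{8}$$

Here $m\le\Delta^{-2}$. The exponent contributed by the other pairs is $O((m\Delta^2)^{-1/3})$, which is negligible. Let $\beta\downarrow B^*$ and $\tau\downarrow0$, and use (7). Together with Theorem 2, this proves the first claim of (a).

If $m\ge c\Delta^{-2}$, use only $\lfloor c\Delta^{-2}\rfloor$ answers per worker. The exponent in (8) is then bounded, and so is the exponent for one-sided pairs. This gives the second claim. ∎

### A.5 Proof of Theorem 4

For the lower bound, fix $0<\beta<B^*$ and $0<g<\operatorname{artanh}\sqrt\lambda$, so that $(1-\lambda)\cosh^2g<1$. Use the populations of Section A.3(a) with $k=\beta/\Delta$ and $\rho=\rho_g$. Proposition 1 applies with the increasing sequence
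$$\eta_n=Ce^{-kg}\Big(\cosh g\Big/\sqrt{1-\max\nolimits_w\Delta_w^2}\Big)^n.$$

Let $N_i$ be the number of answers after which the $i$-th worker would leave. Then $n_i\le N_i$ and $\mathbb P\{N_i\ge n\}=(1-\lambda)^{n-1}$. For small $\Delta$ this gives $\mathbb E\,\eta_{N_i}^2\le Ce^{-2kg}$. The event that an $i$-th worker is hired is independent of $N_i$. The right side of (5) is thus at most $Ce^{-2kg}\,\mathbb E_j[T]$, and $K\ge ce^{2\beta g/\Delta}$. Let $\beta$ and $g$ increase to their limits.

For the upper bound, run the tournament with $m=\lceil B^*/(\sqrt\lambda\,\Delta)\rceil$, and replace every worker who leaves too early. Departures are independent of biases and answers, so the retained scores have the same law as before. The expected cost grows by a factor of at most $(1-\lambda)^{-m}$. By Theorem 3(a),
$$\log K\le(1+o(1))\,m\big[2I(\sqrt\lambda)-\log(1-\lambda)\big]=(1+o(1))\,\frac{2B^*}\Delta\operatorname{artanh}\sqrt\lambda .\qquad∎$$

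## B Proofs of the lemmas

### B.1 Facts from approximation theory

For $g>0$ let $E_g=\{\cos(\phi+ig):\phi\in\mathbb R\}$, an ellipse with foci $\pm1$. For $z=\cos(\phi+ig)$,
$$|1\pm z|=\cosh g\pm\cos\phi.\tag{9}$$
Write $g(z)=|\operatorname{Im}\arcsin z|$ for the parameter of the ellipse through $z$.

We use three classical inequalities. In the first two, $F$ is a real polynomial of degree at most $n$ with $|F|\le1$ on $[-1,1]$.

- Chebyshev: $|F(x)|\le\mathrm{Ch}_n(|x|)$ for real $|x|\ge1$.
- Bernstein–Walsh: $|F(z)|\le e^{ng(z)}$ for $z\in\mathbb C$.
- Bernstein: $\|f'\|_\infty\le\beta\|f\|_\infty$ on $\mathbb R$ for $f\in\mathcal E_\beta$.

The next estimate goes back to Bernstein and Akhiezer [15]. We include a proof because we need its constant to be independent of $g$.

**Lemma 5.** *For entire $F$, an integer $k\ge1$ and $g>0$, some polynomial $Q$ of degree below $k$ satisfies $\sup_{[-1,1]}|F-Q|\le3e^{-kg}\max_{E_g}|F|$. If $F$ is real on $\mathbb R$, so is $Q$.*

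*Proof.* Write $G(\phi)=F(\cos\phi)=\sum_lc_le^{il\phi}$ and $M=\max_{E_g}|F|$. The sequences $\pi_\pm(l)=e^{-|l\mp k|g}$ are Fourier coefficients of modulated Poisson kernels. As multipliers, they do not increase the supremum norm.

Put $r_\pm(l)=e^{-kg}e^{\pm lg}\pi_\pm(l)$. Then $r_+(l)=1$ for $l\ge k$, and $r_-(l)=r_+(-l)$. So
$$\sum_lc_l\,(1-r_+(l))(1-r_-(l))\,e^{il\phi}$$
is an even trigonometric polynomial of degree below $k$. Call it $Q(\cos\phi)$.

The functions $G(\phi\mp ig)$ have coefficients $c_le^{\pm lg}$ and are bounded by $M$. Hence $r_+$ and $r_-$ each contribute at most $e^{-kg}M$ to the error. The product $r_+r_-=e^{-2kg}\pi_+\pi_-$ contributes at most $e^{-2kg}M$, by the maximum principle. ∎

### B.2 Proof of Lemma 2

**(a)** Let $p'=0$. By an increasing affine map, normalize a nonconstant polynomial $F$ of degree at most $n$ so that $a_-=-1$ and $b_-=1$. Its margin is then positive exactly when $a_+>2/p-1$.

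The map $u(x)=(2x+1+d)/(1-d)$ sends $A_-$ onto $[-1,1]$. By Chebyshev's inequality, $a_+\le F(d)\le\mathrm{Ch}_n(u(d))$, with equality for $F=\mathrm{Ch}_n\circ u$. Since $\mathrm{Ch}_n(u)=\cosh(n\operatorname{arcosh}u)$, the formula follows. The case $(1,1-p)$ follows by reflection.

**(b)** By (1), a function with positive margin has $a_+>b_-$. We can normalize it so that
$$1\le F\le1+s\ \text{ on }A_+,\qquad-r\le F\le0\ \text{ on }A_-,\qquad p's+(1-p)r\le p-p'.\tag{10}$$
In particular $|F|\le M$ on $A_+\cup A_-$, for a constant $M=M(p,p')$. The same holds for $\gamma_\infty$.

*Finiteness and positivity.* The function $\operatorname{Si}(\beta x)$ lies in $\mathcal E_\beta$, and its margin tends to $\pi(p-p')$ as $\beta\to\infty$. So $B<\infty$. If $f\in\mathcal E_\beta$ satisfies (10) with $\beta\le1/2$, Bernstein's inequality gives $\|f\|_\infty\le M+\beta\|f\|_\infty$, so $\|f\|_\infty\le2M$. Then $1\le f(1)-f(-1)\le4\beta M$. So $B>0$.

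*Claim (i).* Take $\beta_0<\beta$ and $f\in\mathcal E_{\beta_0}$ with positive margin. Fix $g>0$ with $\beta_0\sinh g<\beta g$. On $E_g$ we have $|f(z/d)|\le Ce^{\beta_0\sinh(g)/d}$. Lemma 5 with $k=\lceil\beta/d\rceil$ approximates $f(x/d)$ on $[-1,1]$, with error tending to zero, by a polynomial of degree below $\beta/d$. That polynomial is bounded by $\|f\|_\infty+o(1)$ and has margin at least $\gamma_\infty(f)-o(1)$. Rescaling it proves (i).

*Claim (ii).* Suppose it fails. Then there are $\xi_i\to0$, $d_i\to0$ and polynomials $F_i$ of degree $n_i\le\beta/d_i$ that satisfy (10) for $(p+\xi_i,p'-\xi_i,d_i)$. The corresponding $r_i,s_i$ are bounded, and we may assume they converge to $r,s$. In particular $|F_i|\le C$ for $d_i\le|x|\le1$.

The squares of the even and odd parts of $F_i$ are polynomials in $x^2$ of degree at most $n_i$. Chebyshev's inequality for the interval $[d_i^2,1]$ gives
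$$\sup_{[-1,1]}|F_i|\le2C\Big(\frac{1+d_i}{1-d_i}\Big)^{n_i/2}=O(1).$$
Moreover $g(dz)/d\to|\operatorname{Im}z|$ locally uniformly as $d\to0$. By Bernstein–Walsh and Montel's theorem, a subsequence of $F_i(d_iz)$ converges to some $f\in\mathcal E_\beta$. This limit satisfies (10) on the two half-lines. It is nonconstant, hence constant on no interval, and so $r,s>0$.

We now make its margin strictly positive. Fix $\beta_1\in(\beta,B)$, and let $f_1(z)$ be the average of $f(uz)$ over $u\in[1,\beta_1/\beta]$. Then $f_1\in\mathcal E_{\beta_1}$. On the two half-lines it takes values in the open intervals $(1,1+s)$ and $(-r,0)$.

Let $S$ be the affine function of $\operatorname{Si}(\beta x)$ with limits $1+s/2$ at $+\infty$ and $-r/2$ at $-\infty$. For small $t>0$, the function $(1-t)f_1+tS$ maps the half-lines into compact subsets of those open intervals. This follows for large $|x|$ from the limits of $S$, and for the remaining $x$ by compactness. By (1), its margin strictly exceeds $p-p'-p's-(1-p)r\ge0$. This contradicts $\beta_1<B$.

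Finally, (1) shows that $D(p,p',d)\ge D(p+\xi,p'-\xi,d)$. Claims (i) and (ii) therefore give $d\,D(p,p',d)\to B$. ∎

### B.3 Proof of Lemma 3

The functional $F\mapsto\int F\,d(\mu_1-\mu_0)$ vanishes on polynomials of degree below $\lfloor k\rfloor+1$. By Lemma 5, on complex polynomials its modulus is at most $6e^{-kg}\max_{E_g}|F|$. By the Hahn–Banach and Riesz theorems, it is represented by a complex measure $\omega$ on $E_g$ of total variation at most $6e^{-kg}$. If $\omega=0$ there is nothing to prove.

By (9), at $z=\cos(\phi+ig)$ we have
$$|\ell_y(z)|=(\cosh g)^n\,\ell_y\Big(\frac{\cos\phi}{\cosh g}\Big).$$
Let $\rho$ be the image of the normalized measure $|\omega|$ under $z\mapsto\cos\phi/\cosh g$. It does not depend on $n$ or $y$, and
$$|P_{\mu_1}(y)-P_{\mu_0}(y)|\le6e^{-kg}(\cosh g)^nP_\rho(y).$$

It remains to move the mass of $\rho$ out of $(-d,d)$. For $|x|<d$,
$$\ell_y(x)=2^{-n}(1-x^2)^{n/2}\exp\Big\{\operatorname{artanh}(x)\sum_ty_t\Big\}\le(1-d^2)^{-n/2}\big(\ell_y(d)+\ell_y(-d)\big).$$
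Split that mass equally between $d$ and $-d$, and call the result $\rho_g$. Then $P_\rho(y)\le2(1-d^2)^{-n/2}P_{\rho_g}(y)$, as required. ∎

### B.4 Proof of Lemma 4

Expand $F$ in the Bernstein basis of degree $n$:
$$F(x)=\sum_{l=0}^n\varphi_l\binom nl\Big(\frac{1+x}2\Big)^l\Big(\frac{1-x}2\Big)^{n-l}.$$
Set $\varphi(y)=\varphi_l$ when $y$ has $l$ positive entries. The coefficients $\varphi_0=F(-1)$ and $\varphi_n=F(1)$ satisfy the bound.

With $z=(\zeta-1)/(\zeta+1)$ we have
$$H(\zeta):=\sum_l\binom nl\varphi_l\zeta^l=(1+\zeta)^nF(z),\qquad\cosh g(z)=\frac{1+|\zeta|}{|1+\zeta|},$$
where the second identity comes from (9). Bernstein–Walsh and the variational formula for $I$ give
$$|F(z)|\le e^{kg(z)}\le e^{n'I(k/n')}(\cosh g(z))^{n'}.$$
Hence, by continuity also at $\zeta=-1$,
$$|H(\zeta)|\le e^{n'I(k/n')}(1+|\zeta|)^n\Big(\frac{|1+\zeta|}{1+|\zeta|}\Big)^{\tau n}.$$

For $0<l<n$ put $u=l/n$ and $v=nu(1-u)$. On the circle $\zeta=\frac u{1-u}e^{i\phi}$, $|\phi|\le\pi$,
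$$\Big(\frac{|1+\zeta|}{1+|\zeta|}\Big)^{\tau n}=\big(1-4u(1-u)\sin^2\tfrac\phi2\big)^{\tau n/2}\le e^{-2\tau v\phi^2/\pi^2}.$$
The average of the last expression over $\phi$ is at most $\sqrt{\pi/(8\tau v)}$. Cauchy's formula on this circle therefore gives
$$|\varphi_l|\binom nlu^l(1-u)^{n-l}\le e^{n'I(k/n')}\sqrt{\frac\pi{8\tau v}}.$$
The standard Stirling bound $\binom nlu^l(1-u)^{n-l}\ge(8v)^{-1/2}$ completes the proof. ∎
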